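# SPHERICAL FLOWS AND LINEAR PROGRAMMING IN MINIMAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmke showed that a generic linear programme over a polytope with $m$ vertices is solved exponentially fast by a gradient flow on a projective space of dimension $m-1$. He asked how small the dimension of such a manifold can be. We show that the dimension $n$ of the polytope suffices, if the map onto the polytope is only required to have a Lipschitz derivative. Every $n$-dimensional polytope is the image of the round sphere $S^n$ under such a map, for which the gradient flow of every nonzero linear cost converges exponentially fast to the optimal face from every point off the equator. A unique optimum is approached within $\varepsilon$ by time $\log(C/\varepsilon)/(4\mu)$. Here $\mu$ is the gap between the two best vertex values, and $C$ depends on the polytope and the initial point but not on the cost. For non-simple polytopes the theorem fails for every map of class $C^2$.

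## 1. Introduction

A linear programme becomes an unconstrained problem once its constraint set is written as the image of a compact manifold. One can then try to solve it by following the gradient of the lifted cost. The basic example is Brockett's isospectral flow $\dot H=[H,[H,N]]$ on symmetric matrices [2]. Helmke [7] reduced this method, for a polytope with $m$ vertices, to a gradient flow on $\mathbb{RP}^{m-1}$, and proved exponential convergence for generic costs. Since $m$ is not bounded in terms of the dimension $n$ of the polytope, he asked for the least possible dimension of the manifold [7, Section 4].

Several related results are known. Faybusovich's flow [5] evolves in the $n$-dimensional interior of the polytope. Its trajectories are entropic central paths, whose exponential convergence was established and quantified in [3, 17, 13]. Taking square roots of the slack variables lifts it to a compact intersection of quadrics. This is a smooth $n$-manifold when the polytope is simple, but it is in general singular otherwise; see Tang and Toh [15]. Levin, Kileel and Boumal [11] give general criteria for a lift to create no spurious optima. Fernando and Ueno [6] show that every $n$-polytope is a polynomial image of the $n$-ball, and hence of $S^n$, but this says nothing about gradient flows. To our knowledge, no exponentially convergent realisation on a closed $n$-manifold was available for general polytopes.

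In this note we construct one on the round sphere $S^n$. As in Helmke's theorem, a generic cost has one equilibrium for each vertex and a single attractor, and the exceptional initial conditions lie in an explicit hypersurface. Convergence holds without any genericity assumption, and the constants in the time estimate are uniform in the cost. The map onto the polytope is of class $C^{1,1}$, that is, its derivative is Lipschitz, so the flow is well defined. It is in general not algebraic, and we show that this loss of regularity is unavoidable.

Several ideas are borrowed. The map is built by radial modifications in tubes around the faces, as in the "panel beating" of Ohmoto and Shiota [14], together with the regularised maximum [4]. The behaviour near an equilibrium is reduced by polar coordinates to a flow of lower dimension; compare [1] and Tsuchiya's analysis of degenerate affine scaling [16]. We also use Łojasiewicz's length argument [12] and the asymptotic phase construction of [9]. The new ingredient is a class of maps for which the flow of lower dimension is again exactly a linear programming flow of the same class.

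Section 2 recalls Helmke's theorem, states the main result (Theorem 2.2) and constructs the map. Section 3 analyses the flow and proves the time estimate. Section 4 shows that neither the dimension nor the regularity can be improved.

## 2. The linear programming problem

Let $P\subset\mathbb R^n$, $n\ge1$, be a polytope with nonempty interior and vertices $v_1,\dots,v_m$. For $c\ne0$ let $F_c$ be the face on which $c'x$ attains its maximum over $P$, and put

$$\mu=\max_{x\in P}c'x-\max_{v_j\notin F_c}c'v_j>0 .$$

**THEOREM 2.1** (Helmke [7, Theorem 2.2]). *Map $\mathbb{RP}^{m-1}$ onto $P$ by $[\xi]\mapsto\sum\xi_i^2v_i$, $|\xi|=1$. If the numbers $c'v_i$ are pairwise distinct, the gradient flow of the lifted cost has exactly $m$ equilibria, and exactly one is asymptotically stable. The image of each solution starting off a certain projective hyperplane tends to the optimal vertex, with error $O(e^{-2\mu t})$.*

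The solution formula [7, (3.6)] in fact gives the exponent $4\mu$. Theorem 2.1 has two drawbacks. The dimension $m-1$ can be arbitrarily large even for $n=2$, and ties between vertices are excluded. The following result removes both. We write $\Sigma=\{\xi\in S^n\mid\xi_{n+1}=0\}$ for the equator of the unit sphere.

**THEOREM 2.2.** *For every such $P$ there are a $C^{1,1}$ map $\pi\colon S^n\to P$ and a constant $\kappa>0$ with the following properties. The map $\pi$ is invariant under reflection in $\Sigma$. It sends each closed hemisphere homeomorphically onto $P$, and each open hemisphere by a $C^\infty$ diffeomorphism onto the interior of $P$. For every $c\neq0$, the gradient flow*

$$\dot\xi=\operatorname{grad}(c'\pi)(\xi)\tag{2.1}$$

*for the round metric satisfies:*

(a) *A point $\xi$ is an equilibrium if and only if $c'x$ is constant on the smallest face containing $\pi(\xi)$. If $c$ is orthogonal to no edge, there are exactly $m$ equilibria, one over each vertex.*

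(b) *Every solution starting off $\Sigma$ converges to a point over the relative interior of $F_c$. If $F_c$ is a vertex, the equilibrium over it is exponentially stable and all others are unstable.*

(c) *For each compact $A\subset S^n\setminus\Sigma$ there is a constant $C$, independent of $c$, such that for $\xi(0)\in A$ and $t>0$*

$$\max_{x\in P}c'x-c'\pi(\xi(t))\le \frac Ct,\qquad \operatorname{dist}\big(\pi(\xi(t)),F_c\big)\le Ce^{-\kappa\mu t}.\tag{2.2}$$

*If $F_c$ is a vertex, $\kappa$ can be replaced by $4$. Thus $\pi(\xi(t))$ is within $\varepsilon$ of the optimum for all*

$$t\ge t_\varepsilon=\frac{\log(C/\varepsilon)}{4\mu}.\tag{2.3}$$

The rest of this section constructs $\pi$. "Homogeneous" means positively homogeneous. A map on a subset of a vector space is called smooth if it is locally the restriction of a $C^\infty$ map on an open set. The letter $C$ denotes constants which may change from line to line.

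It is convenient to work with cones. Let $W=Y\times\mathbb R$ be a Euclidean space with points $(y,z)$, and let $W^+=\{z\ge0\}$. We consider pointed cones

$$K=\{x\in W\mid s_i(x)\ge0,\ i\in I\},\qquad s_i(y,z)=z-a_i'y,\tag{2.4}$$

with $I$ finite. Vertical projection maps $\partial K$ homeomorphically onto $Y=\partial W^+$. We call the images of the proper faces, including $\{0\}$, *cells*, and write $\hat\sigma$ for the face above the cell $\sigma$. The *strata* of $W^+$ are its interior and the relative interiors $\sigma^\circ$ of the cells. They correspond to the strata of $K$, namely its interior and the sets $\hat\sigma^\circ$.

For a cell $\sigma$ put

$$L_\sigma=\operatorname{span}\sigma,\qquad W_\sigma=L_\sigma^\perp,\qquad I_\sigma=\{i\mid s_i=0\text{ on }\hat\sigma\}.$$

Then $\sigma\subset\tau$ if and only if $I_\tau\subset I_\sigma$. For $q\in L_\sigma$ let $\hat q$ be the point of $\operatorname{span}\hat\sigma$ above $q$. We decompose points $\xi$ of the source and $x$ of the target uniquely as

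$$\xi=q+\eta,\qquad x=\hat q+w\qquad(q\in L_\sigma;\ \eta,w\in W_\sigma).\tag{2.5}$$

The *transversal cone* $K_\sigma=\{w\in W_\sigma\mid s_i(w)\ge0,\ i\in I_\sigma\}$ is again a pointed cone of the form (2.4). Its cells are the orthogonal projections to $W_\sigma$ of the cells $\tau\supset\sigma$, and their transversal cones are the $K_\tau$. Near $\sigma^\circ$, the strata of $W^+$ are the products of $L_\sigma$ with the strata of $W_\sigma^+=W_\sigma\cap W^+$. The same holds for $K$ and $K_\sigma$ near $\hat\sigma^\circ$.

The following definition is recursive in $\dim W$.

**DEFINITION.** A homeomorphism $R\colon W^+\to K$ is *adapted* if it has two properties.

(A1) It maps each stratum onto the corresponding stratum, and is a smooth diffeomorphism between the interiors.

(A2) For each cell $\sigma\ne\{0\}$ and each $q_0\in\sigma^\circ$ there are a fold $\Phi_\sigma$ of $K_\sigma$, a smooth diffeomorphism $\Psi$ from a neighbourhood of $(q_0,0)$ in $L_\sigma\times W_\sigma$ onto an open subset of $W$, and a smooth function $b>0$ on that neighbourhood, such that

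$$R(q+\eta)=\Psi(q,\Phi_\sigma(\eta))\ \text{ near }q_0,\qquad \Psi(q,w)-b(q,w)\,w\in\operatorname{span}\hat\sigma .\tag{2.6}$$

A *fold* of $K$ is an adapted map $\Phi$ which is homogeneous of degree two and satisfies $\ell'\Phi(\xi)=|\xi|^2$ for some vector $\ell$.

In dimension one the folds are the maps $z\mapsto az^2$, $a>0$. A fold of the cone $z\ge|y|$ in $\mathbb R^2$ is $\Phi(y,z)=(y\sqrt{y^2+z^2},\,y^2+z^2)$.

We shall use the following immediate *composition rule*. Property (A2) at $q_0$ passes from $R$ to $D\circ R$ if, near $R(q_0)$, the map $D$ extends to a smooth local diffeomorphism with $D(x)-\lambda(x)x\in\operatorname{span}\hat\sigma$ for a smooth $\lambda>0$.

**LEMMA 2.1.** *Let $R$ be adapted and homogeneous of degree one, and let $\ell'x>0$ on $K\setminus\{0\}$. Put $\rho(x)=|R^{-1}(x)|^2/\ell'x$ and $\rho(0)=0$. Then $\rho$ is smooth on $K\setminus\{0\}$, and $\Phi(\xi)=\rho(R(\xi))R(\xi)$ is a fold with $\ell'\Phi(\xi)=|\xi|^2$.*

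PROOF. Smoothness in the interior follows from (A1). Near a point of $\hat\sigma^\circ$, $\sigma\neq\{0\}$, we have

$$|R^{-1}(x)|^2=|q|^2+\ell_\sigma'w,\qquad (q,w)=\Psi^{-1}(x),$$

where $\ell_\sigma$ is the vector belonging to the fold $\Phi_\sigma$. This is smooth in $x$.

The function $\rho$ is positive off $0$ and homogeneous of degree one. Hence $x\mapsto\rho(x)x$ is a homeomorphism of $K$ which preserves every ray. At $x\neq 0$ the eigenvalues of its derivative lie in $\{\rho(x),2\rho(x)\}$. So $\Phi$ satisfies (A1), and it satisfies (A2) by the composition rule. The homogeneity and the normalisation are clear. ∎

**THEOREM 2.3.** *Every pointed cone (2.4) has a fold, for any prescribed $\ell$ with $\ell'x>0$ on $K\setminus\{0\}$.*

PROOF. Let $\dim W=n+1$. We construct homeomorphisms $R_{n+1},R_n,\dots,R_1\colon W^+\to K$, homogeneous of degree one and satisfying (A1). The map $R_k$ will satisfy (A2) at all cells of dimension at least $k$. At each cell with $0<\dim\sigma<k$ it will have the product form

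$$R_k(q+\eta)=\hat q+R_{k,\sigma}(\eta)\quad\text{near }\sigma^\circ,\tag{2.7}$$

where $R_{k,\sigma}\colon W_\sigma^+\to K_\sigma$ is homogeneous of degree one. Then $R_1$ is adapted, and Lemma 2.1 finishes the proof.

*Step 1: the initial map.* Let $\theta_i$, $i\in I$, be independent random variables with a common smooth density supported in $[1,2]$. Put

$$R_{n+1}(y,z)=(y,Z(y,z)),\qquad Z(y,z)=\mathbb E\max_{i\in I}\,(a_i'y+\theta_iz).$$

The function $Z$ is continuous and homogeneous. It is smooth for $z>0$, as one sees by taking the $a_i'y+\theta_iz$ as variables of integration. Moreover $Z(y,0)=\max_ia_i'y$ and $\partial Z/\partial z\ge1$. So $R_{n+1}$ is a homeomorphism satisfying (A1).

Near $\sigma^\circ$ the maximum is attained only in $I_\sigma$. For $i\in I_\sigma$, the number $a_i'q$ is the last coordinate of $\hat q$. This gives (2.7).

*Step 2: the transversal folds.* Suppose that $R=R_{k+1}$ has been constructed, where $1\le k\le n$, and let $\dim\sigma=k$. We claim that $R_\sigma=R_{k+1,\sigma}$ is adapted.

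Fix $q_0\in\sigma^\circ$. By (2.7), $R_\sigma$ maps a neighbourhood of $0$ in $W_\sigma^+$ homeomorphically onto a neighbourhood of $0$ in $K_\sigma$. It preserves strata and is a diffeomorphism on the interior. By homogeneity it is a global homeomorphism satisfying (A1).

By homogeneity again, it suffices to check (A2) at small nonzero boundary points $\eta_0$. Then $q_0+\eta_0\in\tau^\circ$ for a cell $\tau\supsetneq\sigma$. Let $\Psi$, $\Phi_\tau$, $b$ be the data of (A2) for $R$ at this point. For $u\in L_\tau\cap W_\sigma$ near $\eta_0$ and small $w\in W_\tau$, let $\Psi_1(u,w)$ be the $W_\sigma$-component of $\Psi(q_0+u,w)$ in the target decomposition (2.5). Then

$$R_\sigma(u+\eta)=\Psi_1(u,\Phi_\tau(\eta)),\qquad \Psi_1(u,w)-b(q_0+u,w)\,w\in W_\sigma\cap\operatorname{span}\hat\tau ,$$

which is (2.6) for $R_\sigma$.

By (2.7), $\Psi(q_0+u,w)=\hat q_0+\Psi_1(u,w)$ for small $w\in K_\tau$. As $K_\tau$ is the closure of its interior, both sides have the same derivative at $(\eta_0,0)$. So the derivative of $\Psi_1$ is injective there, and $\Psi_1$ is a local diffeomorphism onto an open subset of $W_\sigma$. This proves the claim.

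Lemma 2.1, applied with the functional $\sum_{i\in I_\sigma}s_i$, now gives a function $\rho_\sigma$ on $K_\sigma$ and a fold $\Phi_\sigma=\rho_\sigma(R_\sigma)R_\sigma$.

*Step 3: the tubes.* The set $\sigma^\circ$ consists of those $q\in L_\sigma$ with $s_i(\hat q)>0$ for all $i\notin I_\sigma$. For $\delta>0$, the function

$$h_\sigma(q)=\delta\;\mathbb E\min_{i\notin I_\sigma}\theta_is_i(\hat q)\tag{2.8}$$

is positive and homogeneous of degree one on $\sigma^\circ$. It is smooth, by a change of variables as in Step 1. Define

$$U_\sigma=\{\hat q+w\mid q\in\sigma^\circ,\ w\in K_\sigma,\ \rho_\sigma(w)<h_\sigma(q)\}.$$

Since $|w|\le C\rho_\sigma(w)$, every sufficiently small $\delta$ ensures that $|s_j(w)|<\frac12\min_{i\notin I_\sigma}s_i(\hat q)$ on $U_\sigma$, for all $j\in I$. Then $U_\sigma$ is a relatively open subset of $K$, on which

$$0\le s_i<s_j\qquad(i\in I_\sigma,\ j\notin I_\sigma).\tag{2.9}$$

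Distinct $k$-dimensional cells have incomparable index sets, so their tubes are disjoint.

Choose a smooth nondecreasing function $\chi$ with $\chi(t)=t$ near $0$ and $\chi(t)=1$ for $t\ge\frac12$. Define

$$D(\hat q+w)=\hat q+\chi\big(\rho_\sigma(w)/h_\sigma(q)\big)\,w\qquad\text{on }U_\sigma,\quad\dim\sigma=k,$$

and let $D$ be the identity on the rest of $K$. For fixed $q$, it maps each radial segment of the tube increasingly onto itself. So $D$ is a homogeneous bijection of $K$ which preserves strata.

A limit of points moved by $D$ lies either in a tube or in a face of dimension less than $k$. In the second case $h_\sigma(q)$ tends to zero, and so does $|D(x)-x|$. Hence $D$ is continuous. By homogeneity it is proper, and thus a homeomorphism. We put $R_k=D\circ R$.

*Step 4: verification.* On $U_\sigma\setminus\hat\sigma$ the map $D$ is a smooth local diffeomorphism, because the factor $\chi(\rho_\sigma/h_\sigma)$ is positive and radially nondecreasing in $w$. A point in a stratum of dimension greater than $k$ either lies in such a set or has a neighbourhood fixed by $D$. This gives (A1).

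If such a point lies in $\hat\tau^\circ\cap U_\sigma$, then $I_\tau\subset I_\sigma$ by (2.9). Hence $D(x)-\chi x=(1-\chi)\hat q\in\operatorname{span}\hat\tau$. The composition rule gives (A2) at cells of dimension greater than $k$.

If $\dim\sigma=k$, then near $\sigma^\circ$

$$R_k(q+\eta)=\hat q+\Phi_\sigma(\eta)/h_\sigma(q).\tag{2.10}$$

This is (A2) with $\Psi(q,w)=\hat q+w/h_\sigma(q)$.

Finally let $0<\dim\omega<k$ and $q_0\in\omega^\circ$. Let $\sigma$ be a $k$-dimensional cell. If $\sigma\not\supset\omega$, there are $i\in I_\sigma\setminus I_\omega$ and $j\in I_\omega\setminus I_\sigma$. Then $s_i>s_j$ near $\hat q_0$, so by (2.9) the tube $U_\sigma$ misses a neighbourhood of $\hat q_0$.

If $\sigma\supset\omega$, write a point $x$ near $\hat q_0$ as $\hat q+w$ with respect to $\sigma$. Only the indices in $I_\omega\setminus I_\sigma$ matter, both for the condition $q\in\sigma^\circ$ and for the minimum in (2.8). For these indices the numbers $s_i(\hat q)=s_i(x)-s_i(w)$ are linear functions of $x$ modulo $\operatorname{span}\hat\omega$. So is the vector $w$.

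It follows that near $\hat\omega^\circ$ the displacement $D(x)-x$ is a function of $x$ modulo $\operatorname{span}\hat\omega$, homogeneous of degree one, with values in $W_\omega$. Therefore the product form (2.7) at $\omega$ passes from $R$ to $R_k$. ∎

We extend every fold to $W$ as an even function of $z$. Then (2.6) holds in a full neighbourhood of $q_0$.

To define $\pi$, translate $P$ so that $P=\{y\mid a_i'y\le1,\ i\in I\}$. Let $K$ be the cone (2.4), and let $\Phi$ be the fold just constructed, with $\ell'x=z$. Set

$$\Phi(\xi)=(\pi(\xi),1),\qquad \xi\in S^n .\tag{2.11}$$

The assertions of Theorem 2.2 about the reflection and the hemispheres follow at once. One further smallness condition on $\delta$ in the last step $k=1$ will be imposed at the end of Section 3.

## 3. Interior point flows

Since $\pi$ is a diffeomorphism on each open hemisphere, (2.1) induces a vector field on the interior of $P$. We analyse its flow by induction on the dimension, and therefore work with an arbitrary fold $\Phi$ of a cone (2.4). Write $f_c=c'\Phi$ for $c\in W$.

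**LEMMA 3.1.** *Every fold has the following properties.*

(i) *$\Phi$ is of class $C^{1,1}$. The image of $D\Phi(\xi)$ is the span of the smallest face of $K$ containing $\Phi(\xi)$.*

(ii) *$|\langle\nabla(s_i\circ\Phi),\nabla f_c\rangle|\le C|c|\;s_i\circ\Phi$ for all $i$ and $c$.*

(iii) *For each $c$ there is $\kappa_c>0$ with $|\nabla f_c|^2\ge\kappa_c|f_c|$ on $W$.*

(iv) *If $x=\Phi(\xi)$ is an interior point and $dx=D\Phi(\xi)\,d\xi$, then*

$$|d\xi|^2\le CQ,\qquad Q=\sum_{i\in I}\frac{s_i(dx)^2}{s_i(x)}.$$

PROOF. We use induction on $\dim W$, the case of dimension one being clear. By homogeneity and compactness, it suffices to argue near each point of the unit sphere. For (i), note that a map which is homogeneous of degree one and locally Lipschitz off $0$ is globally Lipschitz. Near points with $z\ne0$ all the claims follow from (A1). So we work near $q_0\in\sigma^\circ$ and use (2.6).

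(i) The regularity follows from that of $\Phi_\sigma$. As $D\Phi_\sigma(0)=0$, the image of $D\Phi(q_0)$ is $\partial_q\Psi(q_0,0)L_\sigma$. This lies in $\operatorname{span}\hat\sigma$ and has the same dimension.

(ii) The claim is trivial for $i\notin I_\sigma$, since $s_i\circ\Phi$ is then bounded away from zero. Put $B=b(q,\Phi_\sigma(\eta))$. For $i\in I_\sigma$ we have

$$s_i\circ\Phi=B\cdot(s_i\circ\Phi_\sigma),\qquad \nabla_\eta f_c=D\Phi_\sigma(\eta)'a,\quad a=\partial_w\Psi(q,\Phi_\sigma(\eta))'c .\tag{3.1}$$

Here $|a|\le C|c|$. The product rule and (ii) for $\Phi_\sigma$ give the claim.

(iii) We may assume $\nabla f_c(q_0)=0$. By (i), $c$ is then orthogonal to $\hat\sigma$. Hence $f_c=B\psi$ with $\psi=c'\Phi_\sigma(\eta)$. By induction $|\nabla\psi|\ge\kappa_1|\psi|^{1/2}$ for some $\kappa_1>0$, so

$$|\nabla f_c|\ge\big(\kappa_1B-|\nabla B|\,|\psi|^{1/2}\big)|\psi|^{1/2}.$$

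Since $\psi(0)=0$, this suffices near $q_0$.

(iv) The $s_i$ span the dual space and are locally bounded, so $|dx|^2\le CQ$. The quantities $q$, $w=\Phi_\sigma(\eta)$ and $b$ are smooth functions of $x$. Hence $|dq|^2+(db)^2\le CQ$. Differentiating $s_i(w)=s_i(x)/b$ for $i\in I_\sigma$ gives $s_i(dw)^2/s_i(w)\le CQ$. By induction, $|d\eta|^2\le CQ$. ∎

Let $S$ be the unit sphere of $W$. In this section $P$ denotes the polytope $\Phi(S)=K\cap\{\ell'x=1\}$, and $x=\Phi(\xi)$. Because $\nabla f_\ell=2\xi$, the gradient of $f_c$ on $S$ is

$$X_c(\xi)=\nabla f_c(\xi)-2f_c(\xi)\xi=D\Phi(\xi)'\tilde c,\qquad \tilde c=c-(c'x)\ell .\tag{3.2}$$

The field $X_c$ is linear in $c$, has Lipschitz constant at most $C|c|$, and satisfies $X_\ell=0$. By Lemma 3.1(i), $X_c(\xi)=0$ exactly when $c$ is constant on the smallest face of $P$ containing $x$.

By Lemma 3.1(ii), solutions satisfy

$$\Big|\frac d{dt}s_i(x)\Big|\le C|c|\,s_i(x),\tag{3.3}$$

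even if $c$ depends continuously on time. Thus $x(t)$ never leaves the relative interior $G^\circ$ of a face $G$, in either time direction. Here and below, $P$ counts as one of its own faces.

The induction requires us to allow costs that vary with time.

**PROPOSITION 3.1.** *Let $c(t)$ be continuous and converge exponentially fast to $c$. Let $\dot\xi=X_{c(t)}(\xi)$ with $x(0)\in G^\circ$. Then $\xi(t)$ converges exponentially fast. The limit of $x(t)$ lies in the relative interior of the face of $G$ on which $c'x$ is maximal.*

PROOF. Write $\dot\xi=X_c(\xi)+e(t)$, where $|e(t)|\le Ce^{-\alpha t}$, and put

$$\Lambda(t)=\int_t^\infty|e|^2-f_c(\xi(t)).$$

Then

$$-\dot\Lambda=|X_c|^2+\langle X_c,e\rangle+|e|^2\ge\tfrac12\big(|X_c|^2+|e|^2\big)\ge\tfrac14|\dot\xi|^2 .$$

So $f_c(\xi(t))$ converges. After subtracting a multiple of $\ell$ from $c$ and $c(t)$, we may assume that its limit is $0$. Then $\Lambda\ge0$.

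For large $t$, Lemma 3.1(iii) gives $|X_c|^2=|\nabla f_c|^2-4f_c^2\ge\frac12\kappa_c|f_c|$. Hence $\dot\Lambda\le-\frac14\kappa_c\Lambda+Ce^{-2\alpha t}$, and $\Lambda$ decays exponentially. Since $\int_t^{t+1}|\dot\xi|\le2\Lambda(t)^{1/2}$, the solution converges exponentially fast to a point $\xi_\infty$. This point is a zero of $X_c$.

Let $F$ be the face of $G$ with $\Phi(\xi_\infty)\in F^\circ$. Then $c'x=0$ on $F$, and it remains to prove that $c'x<0$ on $G\setminus F$. We use induction on $\dim W$. There is nothing to prove if $F=G$, which covers dimension one.

Otherwise the cone over $F$ is a face $\hat\sigma$ with $\sigma\neq\{0\}$, and $\xi_\infty\in\sigma^\circ$. For large $t$ we use (2.6) at $\xi_\infty$ and write $\xi=q+\eta$. Here $\eta(t)\neq0$, because $x(t)\in G^\circ$. By (3.1) and (3.2),

$$\dot\eta=D\Phi_\sigma(\eta)'a(t),\qquad a(t)=\partial_w\Psi(q,\Phi_\sigma(\eta))'\,\tilde c(t).$$

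As $c$ is orthogonal to $\hat\sigma$, we have $c'\Psi(q,w)=b(q,w)\,c'w$. Hence $a(t)$ converges exponentially fast to $b_\infty c_\sigma$, where $b_\infty=b(\xi_\infty,0)>0$ and $c_\sigma$ is the orthogonal projection of $c$ to $W_\sigma$.

Put $u=\eta/|\eta|$. By homogeneity,

$$\dot u=X^\sigma_{a(t)}(u),\qquad \frac d{dt}\log|\eta|=2a(t)'\Phi_\sigma(u),\tag{3.4}$$

where $X^\sigma$ is the field (3.2) of the fold $\Phi_\sigma$.

Let $G_\sigma$ be the face of $K_\sigma\cap\{\ell_\sigma'w=1\}$ cut out by those $s_i$ which vanish on $G$. By (3.1), $\Phi_\sigma(u)\in G_\sigma^\circ$. The induction hypothesis shows that $u(t)$ converges exponentially fast, and that $c'\Phi_\sigma(u)$ tends to $\nu=\max_{G_\sigma}c'w$. Therefore

$$\log|\eta(t)|=2b_\infty\nu t+O(1).$$

Since $\eta(t)\to0$, we must have $\nu<0$. Every $x\in G\setminus F$ is of the form $\hat q+w$, with $w$ a positive multiple of a point of $G_\sigma$. So $c'x=c'w<0$. ∎

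We next make the estimates uniform in $c$. For a face $G$ write $S_G=\Phi^{-1}(G)$.

**LEMMA 3.2.** *There is $\kappa>0$, depending only on $\Phi$, with the following property. Let $c$ be nonconstant on a face $G$. Put $g(x)=\max_{\bar x\in G}c'\bar x-c'x$, and let $\mu$ be the least positive value of $g$ at a vertex of $G$. If $\xi\in S_G$ and $g(x)\le\mu/2$, then*

$$|X_c(\xi)|^2\ge\kappa\mu\,g(x).\tag{3.5}$$

*The solution starting at $\xi$ then satisfies $g(x(t))\le g(x)e^{-\kappa\mu t}$ and has length at most $2\sqrt{g(x)/(\kappa\mu)}$.*

PROOF. Let $\ell'u=0$, so that $c'u=\tilde c'u$. Lemma 3.1(iv), (3.2) and the Cauchy–Schwarz inequality give

$$(c'u)^2\le C|X_c(\xi)|^2\sum_{i:\,s_i(u)\ne0}\frac{s_i(u)^2}{s_i(x)}\tag{3.6}$$

at interior points $x$. By continuity, (3.6) holds wherever the denominators that occur are positive.

Assume $g(x)>0$. Write $x=(1-\theta)x_1+\theta x_2$, where $x_1$ is optimal in $G$ and $x_2$ is a convex combination of nonoptimal vertices of $G$. Then

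$$g(x)=\theta g(x_2)\ge\theta\mu,\tag{3.7}$$

so $0<\theta\le\frac12$. For $u=x_2-x_1$ we have $|c'u|=g(x)/\theta$ and

$$s_i(x)\ge\theta\big(s_i(x_1)+s_i(x_2)\big)\ge\theta|s_i(u)|.$$

Thus (3.6) yields $C|X_c|^2\ge g^2/\theta\ge\mu g$, which is (3.5). The last assertions follow by integrating $\dot g=-|X_c|^2\le-\kappa\mu g$ and $\frac d{dt}\sqrt g\le-\frac12\sqrt{\kappa\mu}\,|\dot\xi|$. ∎

**PROPOSITION 3.2.** *For each face $G$ and each compact $A\subset\Phi^{-1}(G^\circ)$ there is a constant $C$ such that*

$$t\,\Big(\max_{\bar x\in G}c'\bar x-c'x(t)\Big)\le C\tag{3.8}$$

*for all $c$, all $t\ge0$ and all solutions of $\dot\xi=X_c(\xi)$ starting in $A$.*

PROOF. We use induction on $\dim G$, the case of a vertex being trivial. Adding to $c$ a functional that is constant on $G$ does not change the flow on $S_G$. Multiplying $c$ by a positive number only rescales time, and leaves the supremum of the left side of (3.8) unchanged. So we may take $c$ to be a unit vector parallel to $G$. By compactness, it suffices to prove (3.8) for $(c,\xi(0))$ near a given pair $(c_0,\xi_0)$.

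Let $F\subsetneq G$ be the optimal face for $c_0$, and let $g_0,\mu_0$ be the corresponding data of Lemma 3.2. By Farkas' lemma, $g_0$ agrees on $G$ with a nonnegative combination of the $s_i$. Write $X_c=X_{c_0}+X_{c-c_0}$, and apply (3.5) to the first term and (3.3) to the second. On the part of $S_G$ where $g_0\le\mu_0/2$ we obtain

$$\dot g_0\le-(\kappa\mu_0-C|c-c_0|)\,g_0\le-2\alpha g_0,\qquad\alpha=\kappa\mu_0/4,$$

for $c$ near $c_0$. On the same set, $\operatorname{dist}(\xi,S_F)\le C\sqrt{g_0}$ by the length bound of Lemma 3.2.

By Proposition 3.1, the solution for $(c_0,\xi_0)$ tends to a point $p\in\Phi^{-1}(F^\circ)$. Fix a compact neighbourhood $A_1\subset\Phi^{-1}(F^\circ)$ of $p$ in $S_F$. Given a small $\beta>0$, there is a time $T$ such that $|\xi(T)-p|<\beta$ and $g_0(x(T))<\beta^2$ for all $(c,\xi(0))$ sufficiently near $(c_0,\xi_0)$.

Let $\varphi_t$ denote the flow of $X_c$. By the preceding estimates there are points $p_j\in S_F$, $j\ge0$, with

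$$|\xi(T+j)-p_j|\le C\beta e^{-\alpha j},\qquad\text{hence}\qquad|\varphi_1(p_j)-p_{j+1}|\le C\beta e^{-\alpha j}.$$

The constants here do not depend on $\beta$.

On the invariant set $S_F$ we have $X_c=X_{c-c_0}$. For $c$ near $c_0$ this field has Lipschitz constant at most $\alpha/2$, so $\varphi_t|_{S_F}$ has Lipschitz constant at most $e^{\alpha|t|/2}$. For $k\ge j$ it follows that

$$|\varphi_{j-k}(p_k)-\varphi_{j-k-1}(p_{k+1})|\le C\beta\,e^{\alpha(k-j)/2}e^{-\alpha k}.$$

Summing over $k$, we see that $p_\infty=\lim\varphi_{-k}(p_k)$ exists in $S_F$ and that $|\varphi_j(p_\infty)-p_j|\le C\beta e^{-\alpha j}$. Consequently

$$|\xi(T+t)-\varphi_t(p_\infty)|\le C\beta e^{-\alpha t},\qquad t\ge0 .$$

Fix $\beta$ so small that this inequality at $t=0$ forces $p_\infty\in A_1$. For $c$ near $c_0$, the maxima of $c'x$ over $G$ and over $F$ agree. The induction hypothesis for $F$ and $A_1$ now gives

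$$\max_{\bar x\in G}c'\bar x-c'x(T+t)\le C/t+Ce^{-\alpha t}.$$

This proves (3.8) for times greater than $T+1$. For smaller times it is trivial. ∎

PROOF OF THEOREM 2.2. Take $\pi$ from (2.11), and identify $c$ with $(c,0)$. Then (2.1) is the flow of $X_c$. Lemma 3.1(i) gives the regularity of $\pi$ and part (a). Propositions 3.1 and 3.2, with $G=P$, give the first assertion of (b) and the first inequality in (2.2).

Let $d$ be the diameter of $P$, and let $g$ be as in Lemma 3.2 for $G=P$. The decomposition used in (3.7) shows that

$$\operatorname{dist}(x,F_c)\le d\,g(x)/\mu\qquad(x\in P).\tag{3.9}$$

We know that $g(x(t))\le C_1/t$, with $C_1$ independent of $c$. So Lemma 3.2 applies from time $2C_1/\mu$ onwards. Together with (3.9) it gives

$$\operatorname{dist}(x(t),F_c)\le d\,e^{2\kappa C_1}e^{-\kappa\mu t}.$$

Before that time the same bound holds trivially. This proves (2.2).

It remains to treat a unique optimum. Let $v$ be a vertex, let $\sigma$ be the ray through $(v,0)$, and let $p$ be the unit vector on $\sigma$. Near $p$ use polar coordinates $\xi=(\cos r)p+(\sin r)u$, with $u$ a unit vector of $W_\sigma$. By (2.10) with $k=1$, the vector $\Phi(\xi)$ is a positive multiple of

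$$(v,1)+\delta^{-1}\tan^2r\;(y_u,z_u),\qquad (y_u,z_u)=\frac{\delta|v|}{h_\sigma(p)}\,\Phi_\sigma(u).$$

Here $\delta$ is the parameter of the last step of the construction, and $(y_u,z_u)$ does not depend on it. Hence

$$\pi(\xi)-v=\frac{\tan^2r}{\delta+z_u\tan^2r}\,(y_u-z_uv).\tag{3.10}$$

We have $y_u\ne z_uv$, because $W_\sigma$ meets the line through $(v,1)$ only in $0$. We choose $\delta$ so small that $|y_u-z_uv|\ge8d\delta$ for all $u$ and $v$.

There is then an $r_0>0$, independent of $c$, with two properties for $0<r\le r_0$. First, $|\pi(\xi)-v|\ge4dr^2$. Second, the scalar factor in (3.10) has logarithmic $r$-derivative at least $1/r$. If $F_c=\{v\}$, then (3.9) gives $g\ge4\mu r^2$, and therefore

$$|X_c|^2\ge(\partial_rg)^2\ge g^2/r^2\ge4\mu g\qquad(0<r\le r_0).\tag{3.11}$$

Since $g$ is comparable to $r^2$ for fixed $c$, the equilibrium $p$ is exponentially stable. Every other equilibrium is unstable, because the points off $\Sigma$ are dense and their solutions converge to $p$.

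Finally, $p$ is the only point over $v$. So there is $\varepsilon_0\in(0,d)$, independent of $c$, such that $|\pi(\xi)-v|\le\varepsilon_0$ implies $r\le r_0$. By (3.9) and $g\le C_1/t$, this holds along the solution for all $t\ge t_1=dC_1/(\varepsilon_0\mu)$. Now (3.11) gives

$$|\pi(\xi(t))-v|\le d\,e^{-4\mu(t-t_1)}=d\,e^{4dC_1/\varepsilon_0}\,e^{-4\mu t}$$

for $t\ge t_1$, and the bound is trivial for $t\le t_1$. This proves the exponent $4\mu$ and (2.3). ∎

REMARKS. (a) The dependence of $C$ on $A$ is unavoidable, since solutions starting near a nonoptimal equilibrium stay near it for arbitrarily long times.

(b) The number $4$ was chosen to match Helmke's flow. A smaller $\delta$ gives any larger number, at the price of a larger Lipschitz constant for $D\pi$. The content of (2.3) is its dependence on $c$ and $\varepsilon$.

## 4. Further remarks and conclusions

The dimension in Theorem 2.2 is minimal, because the image of a manifold of dimension less than $n$ under a $C^1$ map has measure zero in $\mathbb R^n$.

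The regularity cannot be raised either. This follows from the degree count that is standard for linear matrix inequalities; compare [8].

**PROPOSITION 4.1.** *Let $M$ be a Riemannian manifold without boundary and $\pi\colon M\to P$ a $C^2$ map. Let $\pi(p)=v$ be a vertex lying on $k$ edges. Suppose that, for a dense set of costs $c$, the point $p$ is an exponentially stable equilibrium of $\operatorname{grad}(c'\pi)$ exactly when $v$ is optimal. Then $\dim M\ge k$.*

PROOF. The normal cone of $P$ at $v$ has nonempty interior, and $p$ maximises $c'\pi$ for every $c$ in it. So $D\pi(p)=0$, and the Hessian $H(c)$ of $c'\pi$ at $p$ is linear in $c$.

An equilibrium of a $C^1$ vector field is exponentially stable exactly when all eigenvalues of its linearisation have negative real part [10, Corollary 4.3]. By density and convexity, the open set where $H(c)$ is negative definite is therefore the interior of the normal cone. Thus $\det H(c)$ is a nonzero polynomial of degree $\dim M$ which vanishes on the $k$ facets of that cone. It is divisible by $k$ pairwise non-proportional linear forms, so $\dim M\ge k$. ∎

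A non-simple polytope has a vertex with $k>n$, so no $C^2$ map satisfies Theorem 2.2 for it. For a pyramid over an $(m-1)$-gon, the proposition shows that Helmke's dimension $m-1$ cannot be lowered at all by a $C^2$ map with these stability properties. Theorem 2.2 lowers it to three.

For $n=2$ we obtain a map of class $C^{1,1}$, at most two-to-one, from $S^2$ onto any convex polygon. Smooth maps from surfaces were written down in [7] for a triangle, a square and a hexagon.

The construction uses the faces of $P$ and is carried out once for all costs. The constants $C$ and $\kappa$ come from compactness arguments. In contrast with the time estimates in [7], they are not explicit, and we make no claim about computational complexity. It would be of interest to bound them, together with the Lipschitz constant of $D\pi$, in terms of the inequalities that define $P$.
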